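# Learning a Hidden Vertex Cover within a Factor 2+ε: The Optimal Randomized Query Exponent for Every Number of Stages

Claude

*Autonomous unpublished manuscript*

**Abstract**

A graph on $n$ known vertices is hidden, and an edge group test tells whether a chosen pool of vertices contains an edge. We are given a number $k$ such that some vertex cover has at most $k$ vertices, and we want a cover of size at most $(2+\epsilon)k$ after $s$ stages of parallel tests. For fixed $0<\epsilon\le1$, $n\ge 6k$ and every $s$, we prove that the best randomized strategy uses $k^{p_s/(p_s-1)}$ pools, up to factors polylogarithmic in $n$. Here $p_1,p_2,\ldots=2,3,5,7,12,17,29,41,\ldots$ are the denominators and numerators of the convergents $3/2,7/5,17/12,\ldots$ of $\sqrt2$. The lower bound holds even if a cover of size $n/2$ is accepted. For $n$ polynomial in $k$, it follows that about $1.573\log\log k$ stages are necessary and sufficient for $k\log^{O(1)}k$ pools, whereas deterministic strategies need $k^{1/2-o(1)}$ stages. We also determine, for every fixed number of stages, the exponent of $k$ for learning all vertex covers of size at most $k$. This answers a question of Damaschke and Sheikh Muhammad for deterministic and for bounded-error randomized strategies.

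**Keywords:** edge group testing, independent set queries, hidden vertex cover, adaptivity, randomization, Pell numbers.

## 1 Background

Let $G$ be a graph with a known set $V$ of $n$ vertices and an unknown set of edges. An *edge group test*, also called an independent set query [5], is applied to a *pool* $Q\subseteq V$. The pool is *positive* if it contains both ends of some edge, and *negative* otherwise. A *vertex cover* is a set of vertices that meets every edge, and $\tau$ denotes the minimum size of a vertex cover of $G$. A strategy works in $s$ *stages* if its tests are arranged in $s$ batches, where the pools of a batch depend only on the outcomes of earlier batches. We write $\log$ for $\log_2$.

Damaschke and Sheikh Muhammad [8] proposed to learn a small vertex cover by such tests, without learning the graph. They were motivated by interaction networks, where a few proteins may take part in all interactions and each batch of experiments is slow. They showed that $O(k^3\log n)$ pools in one stage determine all vertex covers of size at most $k$, and they noted the information-theoretic lower bound $\Omega(k\log(n/k))$. They asked how the best exponent of $k$ depends on the number of stages and on the type of strategy.

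For ordinary group testing, the central question in [8] is how few stages are compatible with a number of pools close to the information-theoretic bound. We answer this question for vertex covers. Exact solutions are easily seen to need $\Omega(k^2)$ pools in any number of stages, so we must accept somewhat larger covers. Then a sequential strategy does reach $O(k\log n)$ pools if $\tau\le k$. It finds an edge with $O(\log n)$ tests [2], deletes both ends, and repeats, which gives a cover of size at most $2\tau$. The problem is to what extent this can be done in parallel. Learning the whole graph is no solution, since it can have about $kn$ edges.

Bishnu et al. [6] studied the exact problem with an oracle that returns an edge between two given sets. Up to logarithmic factors they use $k^4$ queries, and $k^2$ queries if $\tau\le k$ is promised. Mehra, Mukhopadhyay and Shah [11] studied demand queries in bipartite graphs. There, deterministic constant-factor approximation of matchings or covers with $\Theta(n)$ queries per round takes about $\sqrt n$ rounds.

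The closest techniques come from data streams. Ahn et al. [1] simulate the random greedy independent set algorithm in $O(\log\log n)$ passes, using that the degrees drop after each prefix of the random order (see also [7]). This number of passes is optimal for maximal independent sets in nearly linear space [4]. Veldt [13] proved that the complement of the random greedy independent set has expected size at most $2\tau$. Assadi et al. [3] use this connection in their proof that approximate matching in dynamic streams takes $\Theta(\log\log n)$ passes. Our strategy builds on [1, 13], but the direct simulation of prefixes does not give the optimal exponents. To our knowledge, no tight tradeoff between pools and stages was known for hidden vertex covers.

## 2 Types of Strategies and our Results

We distinguish two problems. In both of them the searcher knows $k$.

**Exact problem:** Decide whether $\tau\le k$, and list the minimal vertex covers of size at most $k$.

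**Approximate problem:** Under the promise $\tau\le k$, find a vertex cover of size at most a prescribed bound $K$.

The number of stages is always a guaranteed bound. A randomized strategy must succeed with probability at least $2/3$ on every admissible graph. In the classification of [8], our main lower bound holds for the weak type GS-EQ-PC, where only the expected number of pools is bounded and errors may go unnoticed. The matching strategy has the stronger type GS-GQ-PCV: the number of pools is guaranteed, and the searcher sees whether she has succeeded.

Define
$$p_{-3}=0,\qquad p_{-2}=p_{-1}=p_0=1,\qquad p_t=2p_{t-2}+p_{t-4}\quad(t\ge1),\tag{1}$$
and let $\alpha_s=p_s/(p_s-1)$ for $s\ge1$. The terms with odd index are the Pell numbers, and $p_s=\Theta((1+\sqrt2)^{s/2})$.

| $s$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\alpha_s$ | 2 | 3/2 | 5/4 | 7/6 | 12/11 | 17/16 | 29/28 | 41/40 |

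We will use that
$$p_t\ge p_{t-1}\quad\text{and}\quad p_{t+2}\ge p_{t+1}+p_{t-1}\qquad(t\ge-2).\tag{2}$$
Both inequalities are checked directly for $-2\le t\le1$, and then they follow from (1). In particular, $p_s\ge s+1$.

Our main results concern randomized strategies for the approximate problem. The hidden constants do not depend on $s$.

- For $n\ge2k$, every $s$-stage strategy needs $\Omega(k^{\alpha_s}/\log^4k)$ pools, even for $K=n/2$ (Theorem 6).

- For $K=(2+\epsilon)k$, there is an $s$-stage strategy with $O(\epsilon^{-1}k^{\alpha_s}\log^6n)$ pools and polynomial computation time (Theorem 12).

- For $n$ polynomial in $k$, this determines the number of stages needed for $k\log^{O(1)}k$ pools up to an additive constant (Corollary 13).

The remaining cases follow by much simpler arguments (Theorems 14 and 15). For fixed $s$ and $k^2\le n\le k^{O(1)}$, the optimal number of pools is $k^{e+o(1)}$, with the following exponents $e$:

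| | deterministic | randomized |
|---|---|---|
| exact | 3 for $s=1$, and 2 for $s\ge2$ | 2 |
| approximate, $4k\le K\le n/2$ | 2 | $\alpha_s$ |

Thus a fixed number of stages permits an exponent below 2 only if randomization and approximation are combined.

## 3 A Lower Bound for Randomized Strategies

We first describe the idea. Our adversary hides about $k$ centers of stars, with degrees on all scales. Suppose that a vertex is known to be nonadjacent to $d$ vertices. It may still be a center that is adjacent to a fraction $1/d$ of all vertices. Hence, placing it in a pool with $r$ new partners creates a risk proportional to $\min\{1,r/d\}$ that the pool is positive. A pool with a large total risk is almost surely positive, and therefore useless. It remains to bound how fast the searcher's knowledge can grow through pools of small risk. This is a combinatorial problem, which we solve first.

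**Definition 1** *Fix positive integers $\Lambda,T,s$. A* growth process *assigns sets $\{v\}=E_0(v)\subseteq E_1(v)\subseteq\dots\subseteq E_s(v)$ to every $v\in V$ as follows. Let $d_t(v)=\max\{\Lambda,|E_t(v)|\}$. The* price *of $v$ in a set $Q\ni v$ at time $t$ is*
$$\min\{1,\ |Q\setminus E_t(v)|/d_t(v)\}.$$
*The set $Q$ is* $t$-light *if the prices of its vertices sum to at most $\Lambda$. In stage $t+1$ some $t$-light sets are selected, and $E_{t+1}(v)$ is the union of $E_t(v)$ and those of them that contain $v$. At most $T$ sets are selected altogether.*

The relation $u\in E_t(v)$ is symmetric, and subsets of $t$-light sets are $t$-light. We call $v$ a *guest* of a selected set if its price there is 1. A selected set has at most $\Lambda$ guests.

Call $v$ *fresh* at time $t$ if $E_t(v)=\{v\}$. A light set has at most $\Lambda$ fresh vertices, because in a set of more than $\Lambda$ vertices every fresh vertex has price 1. Hence at most $\Lambda T$ vertices ever cease to be fresh. It follows that
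$$d_t(v)\le\Lambda T,\qquad\text{and}\qquad |Q|\le2\Lambda T\ \text{ for every $t$-light set }Q.\tag{3}$$

Fix one growth process, and put $M=40T$. The *cost* of a vertex is the sum of its prices in all selected sets, over all stages. The costs sum to at most $\Lambda T$. For real $x\ge10$, let $V_x$ be the set of vertices of cost at most $x/10$. Then
$$|V\setminus V_x|\le \Lambda M/(4x).\tag{4}$$
We measure sizes in units of $\Lambda$, and define
$$D_t(x)=\max\{d_t(v)/\Lambda: v\in V_x\},\qquad C_t(x)=\max\{|Q|/\Lambda: Q\subseteq V_x\text{ is $t$-light}\}.$$
Both are 0 if $V_x$ is empty. By (3), $2D_t(x)\le M$.

A guest can acquire many partners at once. Part (ii) below shows that this does not immediately create large light sets, because every new pair can be charged to its cheaper end.

**Lemma 2** *For all $x,y\ge10$ we have:*

*(i) $D_{t+1}(x)\le \frac x5D_t(x)+\frac x{10}C_t(y)+\frac M{4y}$ for $0\le t<s$.*

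*(ii) $C_t(x)\le\max\{xD_{t-1}(x),\sqrt{2D_t(x)}\}$ for $1\le t\le s$.*

*(iii) $D_1(x)\le x$ and $C_1(x)\le x$.*

*Proof.* Let $\xi=x/10\ge1$.

(i) Let $v\in V_x$, and consider the sets that are selected in stage $t+1$ and contain $v$. Those where $v$ is not a guest add at most $\xi d_t(v)$ vertices to $E_t(v)$ altogether. There are at most $\xi$ others, and each has at most $\Lambda C_t(y)$ vertices in $V_y$. Thus
$$d_{t+1}(v)\le(1+\xi)d_t(v)+\xi\Lambda C_t(y)+|V\setminus V_y|,$$
and (4) gives the assertion.

(ii) Let $Q\subseteq V_x$ be $t$-light, with $q=|Q|>0$. Put $D=\Lambda D_t(x)$ and $D'=\Lambda D_{t-1}(x)\ge\Lambda$. We count the $q^2$ pairs $(v,u)\in Q\times Q$.

For each $v$, the number $|Q\setminus E_t(v)|$ is at most $\max\{q,D\}$ times the price of $v$. Hence at most $\Lambda(q+D)$ pairs have $u\notin E_t(v)$. At most $qD'$ pairs have $u\in E_{t-1}(v)$.

Every other pair is new in stage $t$, and lies in a set $P$ selected in that stage. For at most $q\xi D'$ of these pairs, $v$ is not a guest of $P$. By symmetry, the same bound holds for the pairs where $u$ is not a guest. Both are guests for at most $q\xi\Lambda$ pairs, since $v$ is a guest of at most $\xi$ sets, each with at most $\Lambda$ guests.

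In total, $q^2\le\Lambda D+5q\xi D'$. Hence $q\le\max\{10\xi D',\sqrt{2\Lambda D}\}$.

(iii) All vertices are fresh at time 0, so 0-light sets have at most $\Lambda$ vertices. The count in (i) then gives $d_1(v)\le(1+2\xi)\Lambda\le x\Lambda$ for $v\in V_x$. The second bound follows from (ii), as $D_0(x)\le1$. $\diamond$

The recurrence (1) enters through the following invariant.

**Lemma 3** *Let $0\le t\le s$, $x\ge10$ and $z\ge1$. If $x^{p_{t+1}}z^{p_{t-1}}\le M$, then $D_t(x)\le M/(x^2z)$.*

*Proof.* For $t=0$ the assumption is $x^2z\le M$, and $D_0(x)\le1$. For $t=1$ it is $x^3z\le M$, and $D_1(x)\le x$.

We now derive the assertion for $t+1$ from those for $t$ and $t-1$, where $t\ge1$. Assume $x^{p_{t+2}}z^{p_t}\le M$, and put $y=x^2z$.

By (2) we have $x^{p_{t+1}}(xz)^{p_{t-1}}\le M$. The assertion for $t$, applied to the pair $(x,xz)$, gives $xD_t(x)\le M/y$.

Next we show $xC_t(y)\le M/y$. If $t=1$, then $C_1(y)\le y$ and $xy^2=x^5z^2\le M$, which suffices. Let $t\ge2$. By (1),
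$$y^{p_t}x^{p_{t-2}}=x^{p_{t+2}}z^{p_t}\le M.$$
The assertion for $t-1$, applied to the pair $(y,x)$, gives $xyD_{t-1}(y)\le M/y$. Moreover, $p_{t+2}\ge7$ and $p_t\ge3$ imply $x^2y^2=x^6z^2\le M$. Hence $x\sqrt{2D_t(y)}\le x\sqrt M\le M/y$. Now Lemma 2(ii) yields $xC_t(y)\le M/y$.

Finally, Lemma 2(i) gives $D_{t+1}(x)\le(\frac15+\frac1{10}+\frac14)M/y\le M/y$. $\diamond$

**Lemma 4** *Every $s$-light set $Q$ has at most $2\Lambda(40T)^{1/\alpha_s}$ vertices.*

*Proof.* Let $x=M^{1/p_s}\le\sqrt M$, so that $M/x=M^{1/\alpha_s}$. If $x<10$, then (3) gives $|Q|/\Lambda\le M/20\le M/x$. Otherwise Lemma 3 with $z=1$ gives $D_{s-1}(x)\le M/x^2$. By Lemma 2(ii), $C_s(x)\le\max\{M/x,\sqrt M\}=M/x$. It remains to add the vertices outside $V_x$, using (4). $\diamond$

Now we specify the adversary's random graph, for $2\le k\le n/2$. Let $h=\lfloor\log k\rfloor+1$ and $\gamma=k/(10hn)$. Every vertex $v$ independently chooses a density $\theta_v$. Each of the $h$ values $2^j/(2n)$, $0\le j<h$, is chosen with probability $\gamma$, and otherwise $\theta_v=0$. Then $v$ sends an *arc* to every other vertex independently with probability $\theta_v$. Two vertices are adjacent if there is an arc between them in either direction.

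The vertices with $\theta_v>0$ form a vertex cover of expected size $k/10$. Hence $\tau\le k$ holds with probability at least $9/10$.

**Lemma 5** *Let $n/k\le d\le n$. Condition on the presence or absence of the arcs from $v$ to at most $d$ given vertices. Then $v$ sends an arc into a given set of $r$ further vertices with probability at least $\frac\gamma{10}\min\{1,r/d\}$.*

*Proof.* One of the possible densities $\theta^*$ lies in $(\frac1{4d},\frac1{2d}]$. If all inspected arcs are absent, then $\theta_v=\theta^*$ has conditional probability at least $\gamma(1-\theta^*)^d\ge\gamma/2$.

If $j$ of the inspected arcs are present instead, the conditional distribution of $\theta_v$ is reweighted by the increasing function $(\theta/(1-\theta))^j$. This cannot decrease the probability of $\theta_v\ge\theta^*$, so this probability is always at least $\gamma/2$.

If $\theta_v\ge\theta^*$, one of the $r$ further arcs is present with probability at least $1-e^{-r/(4d)}\ge\frac15\min\{1,r/d\}$. $\diamond$

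**Theorem 6** *Let $2\le k\le n/2$, $s\ge1$ and $T_0\ge1$. Suppose that a randomized $s$-stage strategy, on every $n$-vertex graph with $\tau\le k$, uses at most $T_0$ pools in expectation and outputs a vertex cover of size at most $n/2$ with probability at least $2/3$. Then*
$$T_0=\Omega\big((k/\log^2k)^{\alpha_s}\big),$$
*where the hidden constant is absolute.*

*Proof.* We may assume $T_0\le k^2$. Put
$$T=\lceil10T_0\rceil,\qquad \Lambda=\lceil10\gamma^{-1}\ln(10(T+1))\rceil=O((n/k)\log^2k).$$
As $1<\alpha_s\le2$, it suffices to prove
$$n/2\le2\Lambda(40T)^{1/\alpha_s}.\tag{5}$$
This is clear if $\Lambda>n$. So let $\Lambda\le n$, and note that $\Lambda\ge n/k$.

We stop the strategy whenever it is about to exceed $T$ pools or $s$ stages, or has no prescribed move. On our random graph it still succeeds with probability at least $\frac9{10}(\frac23-\frac1{10})>\frac12$. Fix its random choices so that this remains true.

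We define a *simulated run* of this deterministic strategy, together with a growth process. Consider a pool $Q$ of stage $t+1$. If $Q$ is $t$-light, we select it, inspect all possible arcs inside $Q$, and answer truthfully. Otherwise we answer "positive" and inspect nothing.

After $t$ stages we have inspected exactly the possible arcs from each $v$ to $E_t(v)\setminus\{v\}$. A given history of the simulated run occurs if and only if its inspected arcs have the recorded values. Hence, conditioned on the history, the sets of arcs leaving different vertices are still independent. By Lemma 5 with $d=d_t(v)$, a set that is determined by this history and is not $t$-light contains no edge with probability at most
$$e^{-\gamma\Lambda/10}\le\frac1{10(T+1)}.$$

We apply this to the at most $T$ pools of the simulated run and, with $t=s$, to the complement of its output. With probability at least $9/10$, each of these sets is light or contains an edge. In that event all simulated answers are true, so the simulated run is the real run.

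Thus there is a graph for which this event occurs and the strategy succeeds. The complement of the output then has at least $n/2$ vertices and contains no edge, so it is $s$-light. Lemma 4 gives (5). $\diamond$

## 4 The Random Greedy Independent Set

This section collects the facts about the cover that our strategy will compute. Let $\ell=20\ln n$. Every vertex gets an independent *arrival time*, exponentially distributed with rate $\ell$. For an interval $A$, let $X(A)$ be the set of vertices arriving in $A$, and let $X(t)=X([0,t))$.

An arriving vertex joins the independent set $I$ unless one of its neighbors has already joined. The complement $Z=V\setminus I$ is a vertex cover. Let $I(t)=I\cap X(t)$, and let $S(t)$ be the set of vertices without a neighbor in $I(t)$. The sets $S(t)$ decrease with $t$, and
$$I\subseteq S(t),\qquad S(t)\cap X(t)=I(t).$$

The first lemma is due to Veldt [13]. We include the short proof.

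**Lemma 7** *The expected size of $Z$ is at most $2\tau$.*

*Proof.* Call a vertex *open* as long as it has not arrived and none of its neighbors has joined $I$. For an edge $uv$, let $y_{uv}$ be the probability that $u$ arrives while $u$ and $v$ are both open. This equals $\ell$ times the expected time during which both are open, so $y_{uv}=y_{vu}$.

A vertex $v$ belongs to $Z$ if and only if this event occurs for some neighbor $u$, and then $u$ is unique. Hence $\sum_uy_{uv}=\Pr(v\in Z)\le1$. Summing over a minimum cover shows that the total weight of the edges is at most $\tau$. Summing over all vertices shows that the expectation of $|Z|$ is twice this weight. $\diamond$

Part (ii) of the next lemma is a form of the degree reduction used in [1, 7].

**Lemma 8** *Fix an interval $A$ of length $|A|$, a time $t>0$ and a vertex $v$.*

*(i) The probability that $|Z|\le3k$ and $|Z\cap X(A)|>\ell(6k|A|+1)$ is at most $e^{-\ell}$.*

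*(ii) The probability that $v\in S(t)$ and $v$ has more than $\ell(2|A|/t+1)$ neighbors in $S(t)\cap X(A)$ is at most $2e^{-\ell}$.*

*Proof.* A binomial or Poisson variable $Y$ with mean at most $\mu$ satisfies $\mathbb E\,e^Y\le e^{2\mu}$. Hence $\Pr(Y\ge2\mu+\ell)\le e^{-\ell}$.

(i) A vertex belongs to $Z$ exactly if it has left $S(\cdot)$ when it arrives. As long as at most $3k$ vertices have left, such arrivals occur at rate at most $3k\ell$. Their number in $A$ during this period is stochastically dominated by a Poisson variable with mean $3k\ell|A|$. If $|Z|\le3k$, the period never ends.

(ii) While $v$ belongs to $S(\cdot)$, none of its neighbors in $S(\cdot)$ has arrived, and the arrival of any of them removes $v$. Suppose that $v\in S(t)$ has at least $1/t$ neighbors in $S(t)$. Then it has escaped removal at rate at least $\ell/t$ throughout $[0,t)$, which has probability at most $e^{-\ell}$.

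Otherwise condition on the process up to time $t$. Each of the fewer than $1/t$ neighbors arrives in $A$ independently, with probability at most $\ell|A|$. The tail bound completes the proof. $\diamond$

## 5 A Randomized Strategy with the Optimal Exponent

The searcher draws the arrival times herself and tries to compute $I$. She relies on negative pools only.

**Definition 9** *A pair of distinct vertices is* certified *if it is contained in a negative pool. The graph $G^*$ consists of all uncertified pairs. For $a\le b$, we say that $(a,b)$ is* resolved *if all pairs of distinct vertices $u\in I(a)$ and $v\in S(a)\cap X(b)$ are certified.*

Every edge of $G$ belongs to $G^*$. If $(a,b)$ is resolved, then induction over the arrivals shows that the greedy rule, applied to $G^*$ up to time $a$, produces $I(a)$. Moreover, $S(a)\cap X(b)$ is then the set of vertices of $X(b)$ without a $G^*$-neighbor in $I(a)$. Hence the searcher knows both sets.

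We alternate between two kinds of stages. A *block stage* cuts the next part of the arrival order into blocks and examines each block together with the first one. Pairs from two different later blocks are postponed, which is the main saving. A *star stage* tests the independent sets found in the blocks against sparse random sets. It deals with the postponed pairs and prepares the next block stage. It involves only the vertices needed for that stage, which is the second saving.

Let $2\le k\le n$. We may assume $s\le\lceil\log k\rceil$, since $p_s\ge s+1$ gives $k^{\alpha_s}\le2k$ for $s=\lceil\log k\rceil$. Put
$$R=k^{1/(p_s-1)},\qquad m=\lceil s/2\rceil,\qquad x_i=R^{p_{s-2i}},\qquad \mu_i=R/x_i\qquad(0\le i\le m+1).$$
Then $Rk=k^{\alpha_s}$ and $1/k=\mu_0<\mu_1<\dots<\mu_m=1$. By (1),
$$x_{i-1}=x_i^2x_{i+1}\qquad(1\le i\le m).\tag{6}$$
If $s$ is odd, then $x_{m+1}=1$. If $s$ is even, then $\mu_{m+1}=1$.

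There are $m$ phases, each consisting of a block stage and a star stage. For odd $s$ the last star stage is omitted. In phase $i$ we write
$$a=\mu_{i-1}\ \ (\text{but }a=0\text{ if }i=1),\qquad b=\mu_i,\qquad c=\mu_{i+1},\qquad L=\lceil x_{i+1}\rceil,\qquad q=b/x_{i+1}.$$
We cut $[a,b)$ into $L$ intervals of equal length. The first of them is $[a,a')$, and their length is at most $\min\{q,a'\}$. The vertices arriving in these intervals form the *blocks* $B_1,\ldots,B_L$. From (6) we get
$$q/\mu_{i-1}=x_i\ge1,\qquad kq\ge1,\qquad a'\ge b/L\ge q/2\ge1/(2k).\tag{7}$$

We call the arrival times *good* if the following conditions hold:

- All vertices arrive before time 1, and $|Z|\le3k$.
- In every phase, none of the events of Lemma 8 occurs, where $A$ is one of the $L$ intervals or $[0,c)$, the time $t$ is in $\{a,a'\}\setminus\{0\}$, and $v$ is arbitrary.

We have $m\le n$ and $L\le k\le n$. Hence the probability that $|Z|\le3k$ but the times are not good is at most $11n^4e^{-\ell}$. In the next two lemmas we fix good arrival times, and probabilities refer to the choice of pools.

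**Lemma 10** *Suppose that $(a,b)$ is resolved. One stage with $O(\ell^3Rk)$ pools certifies, with probability at least $1-n^2e^{-\ell}$, all non-edges inside each of the sets $S(a')\cap(B_1\cup B_j)$. Then $(a',b)$ is resolved.*

*Proof.* The searcher knows the sets $W_j=S(a)\cap(B_1\cup B_j)$. Put
$$w=\ell q\sqrt{k/\mu_{i-1}},\qquad \pi=1/(60w).$$
Since $1/\mu_{i-1}\le k$, we have $w\ge\ell q/\mu_{i-1}\ge\ell$. For every $j$ the searcher tests $\lceil2\ell/\pi^2\rceil$ random subsets of $W_j$, each containing every vertex independently with probability $\pi$. By (7),
$$Lw^2\le2x_{i+1}\,\ell^2kq\,x_i=2\ell^2kb\,x_i=2\ell^2Rk,$$
so the number of pools is as claimed.

Fix a non-edge $uv$ in $S(a')\cap(B_1\cup B_j)\subseteq W_j$, and condition on a pool containing $u$ and $v$. We claim that it is negative with probability at least $1/2$. Goodness and (7) give $|Z\cap W_j|\le14\ell kq$.

Let $i\ge2$. All degrees in $G[W_j]$ are at most $6\ell q/a\le6w$. Since $Z$ is a cover, $G[W_j]$ has at most $84\ell^2kq^2/a=84w^2$ edges. Thus the expected number of edges in the pool is at most $12w\pi+84w^2\pi^2<1/2$.

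Let $i=1$, so that $w=\ell kq$. The pool is negative if its other vertices belong to $I$ and are adjacent to neither $u$ nor $v$. Since $I\subseteq S(a')$, each of $u,v$ has at most $6\ell$ neighbors in $I\cap W_j$. Hence at most $14w+12\ell\le26w$ vertices must be avoided, and $26w\pi<1/2$.

So each pool for $W_j$ certifies $uv$ with probability at least $\pi^2/2$, and all of them fail with probability at most $e^{-\ell}$. We take the union bound over the pairs.

For the last assertion, let $u\in I(a')$ and $v\in S(a')\cap X(b)$ be distinct. If one of them arrived before time $a$, it lies in $I(a)$, and the pair was certified earlier. Otherwise $u\in B_1$ and $v\in B_j$ for some $j$, and the pair is certified now. $\diamond$

**Lemma 11** *Suppose that the block stage has succeeded. One further stage with $O(\ell^5Rk)$ pools resolves $(b,c)$ with probability at least $1-n^2e^{-\ell}$.*

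*Proof.* The searcher knows $I(a')$ and the graphs induced by the sets $S(a')\cap B_j$. Every vertex of $S(a')$ has at most $3\ell$ neighbors in each of these sets. Hence she can color each of them greedily with at most $3\ell+1$ colors. The set $I(a')$ and the color classes for $j\ge2$ partition $S(a')\cap X(b)$ into $O(\ell L)$ independent sets, which we call *groups*.

Put $\pi=1/(150\ell^2kc)$. For every group $J$ she tests $\lceil24\ell^2/\pi\rceil$ pools of the form $J'\cup P$. Here $J'$ contains each vertex of $J$ with probability $1/(12\ell)$, and $P$ contains each vertex of $X(c)$ with probability $\pi$, all independently. Since $Lc\le2R$, the number of pools is $O(\ell^5Lkc)=O(\ell^5Rk)$.

We have $I(b)\subseteq S(a')\cap X(b)$ and $S(b)\subseteq S(a')$. So it suffices to certify every non-edge $uv$ where $u$ is in a group $J$ and $v\in S(a')\cap X(c)$. Fix such a pair. Let $F$ consist of $Z\cap X(c)$ and of all vertices of $I\cap X(c)$ that have a neighbor in $J\cup\{v\}$. Goodness and (7) give three bounds:

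- $|Z\cap X(c)|\le7\ell kc$.
- Every vertex of $S(a')$ has at most $3\ell c/a'$ neighbors in $I\cap X(c)$.
- Only the vertices of $J\cap Z$ can have neighbors in $I$, and $|J\cap Z|\le\ell(6ka'+1)\le8\ell ka'$.

Therefore
$$|F|\le7\ell kc+(8\ell ka'+1)\cdot3\ell c/a'\le37\ell^2kc.$$

Condition on $u\in J'$ and $v\in P$. The set $J'$ contains a neighbor of $v$ with probability at most $1/4$, and $P\setminus\{v\}$ meets $F$ with probability at most $1/4$. Suppose that neither happens. Then $J'\cup\{v\}$ is independent, and $P\setminus\{v\}$ is a subset of $I$ without neighbors in $J'\cup\{v\}$. So the pool is negative.

Thus each pool for $J$ certifies $uv$ with probability at least $\pi/(24\ell)$, and all of them fail with probability at most $e^{-\ell}$. We take the union bound over the pairs. $\diamond$

**Theorem 12** *Let $2\le k\le n$, $s\ge1$ and $0<\epsilon\le1$. There is a randomized strategy that, given $k$, uses at most $s$ stages, $O(\epsilon^{-1}k^{\alpha_s}\log^6n)$ pools, and time polynomial in $n$ and $1/\epsilon$. It always outputs a vertex cover. If $\tau\le k$, this cover has size at most $(2+\epsilon)\tau$ with probability at least $2/3$.*

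*Proof.* In one run the searcher draws arrival times and executes the phases, computing all required sets from $G^*$. If some greedy coloring needs more than $3\ell+1$ colors, she stops and outputs $V$. Otherwise she finally outputs the complement of the greedy independent set of $G^*$. The output is always a vertex cover of $G$. The run always uses $O(s\ell^5Rk)=O(k^{\alpha_s}\log^6n)$ pools.

Initially $(0,\mu_1)$ is resolved, as $I(0)$ is empty. Suppose that the arrival times are good and all stages succeed. Then phase $i$ ends with $(\mu_i,\mu_{i+1})$ resolved whenever it has a star stage. For even $s$, the last phase thus resolves $(1,1)$. For odd $s$, the last phase has $L=1$ and $a'=b=1$, so its block stage resolves $(1,1)$. In both cases the output is $Z$. Hence the probability that $|Z|\le3k$ but the output differs from $Z$ is at most
$$(11n^4+sn^2)e^{-\ell}\le1/(6n).$$

We may assume $\epsilon\ge1/n$, because a set of size at most $(2+1/n)\tau$ has size at most $2\tau$. By Lemma 7 and Markov's inequality, $|Z|\le(2+\epsilon)\tau\le3k$ holds with probability at least $\epsilon/3$. So a run succeeds with probability at least $\epsilon/6$. We perform $\lceil12/\epsilon\rceil$ independent runs in parallel and return the smallest output. $\diamond$

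Further parallel repetitions reduce the failure probability to any desired level. For $k=n$, a single run finds a maximal independent set of an arbitrary hidden graph with $O(n^{\alpha_s}\log^6n)$ pools, with probability at least $1-1/(6n)$.

With only one block per phase, the schedule would be $x_{i-1}=x_i^2$, which is the prefix simulation of [1]. For odd $s$ this gives $2^{(s+1)/2}$ in place of $p_s$. For instance, three stages would need the exponent $4/3$ rather than $5/4$.

**Corollary 13** *Fix $0<\epsilon\le1$ and $\beta\ge8$, and let $6k\le n\le k^{O(1)}$, with $k$ sufficiently large. Consider randomized strategies that, under the promise $\tau\le k$, find a vertex cover of size at most $(2+\epsilon)k$ with at most $k\log^\beta k$ pools. The minimum number of stages of such a strategy is*
$$\frac{2}{\log(1+\sqrt2)}\,(\log\log k-\log\log\log k)\pm O(1).$$

*Proof.* We have $k^{\alpha_s}=k\cdot k^{1/(p_s-1)}$. By Theorem 12, it is sufficient that $p_s-1\ge\log k/\log\log k$. By Theorem 6, it is necessary that $p_s=\Omega(\log k/\log\log k)$. Now use $p_s=\Theta((1+\sqrt2)^{s/2})$. $\diamond$

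## 6 Deterministic Strategies and Exact Covers

We complete the table of Section 2. The first lower bound resembles the one for demand queries in [11]. The upper bounds adapt the candidate sets of two-stage group testing [9]. We keep the notions of a certified pair and of $G^*$.

**Theorem 14** *Let $2\le k\le n/2$, and suppose that $\tau\le k$ is promised.*

*(i) Every deterministic $s$-stage strategy that finds a vertex cover of size at most $n/2$ needs $\Omega(k^2/(s^2\log^2k))$ pools.*

*(ii) One deterministic stage with $O(k^2\log n)$ pools suffices to find a vertex cover of size at most $4k$.*

*Proof.* (i) Let the strategy use at most $T$ pools. Clearly $T\ge1$, so we may assume $s<k$ and $T\le k^2$. Put $r=\lfloor(k-1)/s\rfloor$ and $g=n\ln(T+1)/r$.

The adversary maintains a set $C$, initially empty. For a pool $Q$ of the current stage, let $A(Q)$ be the union of the uncertified pairs inside $Q$. If $|A(Q)|\ge g$, then $r$ random vertices miss $A(Q)$ with probability at most $1/(T+1)$. Hence some $r$ vertices meet all these sets, and the adversary adds them to $C$. She answers according to the graph of all pairs that meet $C$ and were uncertified before this stage.

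The edges of this graph remain uncertified. So the graph only grows from stage to stage, and it agrees with all earlier answers. Every negative pool has $|A(Q)|<g$, hence at most $Tg^2/2$ pairs are ever certified.

At the end, all pairs outside the output must be certified. Otherwise the adversary adds such a pair as an edge, which changes no answer and keeps $\tau\le sr+1\le k$. Thus $Tg^2/2\ge n^2/16$, and the bound follows.

(ii) Put every vertex in a pool independently with probability $1/(2k)$. Let $|C|\le k$, and let $F$ be a star or a matching with $k$ edges outside $C$. The pool avoids $C$ with probability at least $1/2$. Independently, it contains an edge of $F$ with probability at least $1/(8k)$. There are $n^{O(k)}$ choices of $(C,F)$, so some family of $O(k^2\log n)$ pools contains such a pool for each of them.

Pools that avoid a vertex cover are negative. After testing this family we therefore have:

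$(*)$ *For every vertex cover $C$ of $G$ with $|C|\le k$, the graph $G^*-C$ has no star and no matching with $k$ edges.*

In particular, a maximal matching of $G^*$ has fewer than $2k$ edges. Its ends cover $G^*$, and hence $G$. $\diamond$

By part (i), a deterministic strategy with $k\log^{O(1)}k$ pools needs $k^{1/2-o(1)}$ stages. Compared to Corollary 13, this is a doubly exponential gap.

**Theorem 15** *Let $k\ge2$ and $n\ge k^2$, and consider the exact problem.*

*(i) $O(k^2\log n)$ pools suffice, in one randomized stage or in two deterministic stages.*

*(ii) Every randomized strategy needs $\Omega(k^2)$ pools, in any number of stages.*

*(iii) Every deterministic 1-stage strategy needs $\Omega(k^3)$ pools.*

*Proof.* (i) For every pair that lies outside some cover of size at most $k$, fix one such cover. A random pool as above contains the pair and avoids this cover with probability at least $1/(8k^2)$. So $O(k^2\log n)$ random pools certify all these pairs with probability at least $1-1/n$. Then $G$ and $G^*$ have the same covers of size at most $k$.

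The deterministic strategy first establishes $(*)$. Let $H$ be the set of vertices of degree at least $2k$ in $G^*$. By $(*)$, every cover of size at most $k$ contains $H$. If such a cover exists, then $G^*-H$ has a cover of size at most $4k$ and degrees below $2k$, so it has at most $8k^2$ edges. If it has more edges, we report $\tau>k$. Otherwise we test them individually in stage 2 and learn $G-H$. The desired covers are the minimal sets of size at most $k$ that contain $H$ and cover $G-H$.

(ii) The strategy must distinguish a clique on $k+2$ given vertices from the same clique with one random edge deleted. All other vertices are isolated. Only a pool that meets the clique in exactly the deleted pair notices the difference, and there are $\binom{k+2}2$ pairs.

(iii) Let $|C|=k$ and $u,v\notin C$. The graph of all pairs that meet $C$ has $\tau\le k$, and adding the edge $uv$ makes $\tau>k$. Hence some pool contains $u,v$ and avoids $C$. So the pools form a cover-free family, and we finish by a standard argument for such families (cf. [12]).

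Let $d=\lfloor k/2\rfloor$, and fix a set $A$ of $d+1$ vertices. For each $u\in A$, the pools $Q$ with $Q\cap A=\{u\}$ form a $d$-disjunct design on $V\setminus A$. That is, for any vertex and any $d$ others, some pool contains the former and avoids the latter. By Bassalygo's bound (see [10]), a $d$-disjunct design on $N$ elements has at least $\min\{\binom{d+2}2,N\}$ pools, which is $\Omega(k^2)$ here. The $d+1$ designs have no pool in common. $\diamond$

The exponent in (iii) is attained by the strategy of [8].

## 7 Discussion

The upper and the lower bound rest on the same mechanism. A vertex can be tested cheaply against a large set only if that set is already likely to be independent, and preparing such sets takes a stage of its own. The substitution $y=x^2z$ in Lemma 3 and the schedule (6) both express this delay.

We have not optimized the logarithmic factors, and the results are asymptotic rather than practical. In particular, it remains open how many stages are needed for $O(k\log n)$ pools without further logarithmic factors.

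Our strategy needs an upper bound $k$ on $\tau$, and its number of pools depends on this bound. In view of the competitive strategies of [8], it is natural to ask for the tradeoff when $\tau$ is unknown and the pools are counted in terms of $\tau$.

Theorem 6 concerns large independent sets. It does not show that $\alpha_s$ is optimal for finding a maximal independent set, which may be small. Finally, one may ask which sequence replaces (1) for hitting sets in hidden hypergraphs of a fixed rank.
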